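\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{\Large\bfseries A Short Proof of Adversarial Resilience for Poisson-Process
Submodular Maximization over Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
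\maketitle

\begin{abstract}
We consider maximizing a nonnegative submodular function over a matroid with $n$
elements and rank $k$, using an oracle whose values are adversarially perturbed
by at most $\xi$. \citet{Aggarwal2026} proved that an implementation of the
Spiteful Greedy Swap Poisson Process (SGS-Poisson) obtains expected value at least
$(\alpha-\eps)\OPT-8k\xi$ from $\widetilde O(nk^2\eps^{-2})$ queries, where
$\alpha=1/e$ in general and $\alpha=1-1/e$ for monotone functions. We give a short,
self-contained proof for the same algorithm and parameters, with $2k\xi$ in place
of $8k\xi$. The earlier proof controls sampling error by preprocessing the instance.
We control it on every instance, using the fact that the negative marginals at a
feasible set have total magnitude at most $\OPT$. The guarantee for the Poisson
process, which the earlier proof imports, follows from one drift inequality applied
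twice. Our argument also shows that the preprocessing can be deleted. The
algorithm then needs no knowledge of $\xi$ and always makes
$O(nk^2\eps^{-2}\log n\log(1/\eps))$ queries.
\end{abstract}

\section{Introduction}

Many selection problems combine an objective with diminishing returns and an
independence constraint. Their common form is
\[
\OPT:=\max_{S\in\I}f(S),
\]
where $M=(U,\I)$ is a matroid with $n$ elements and rank $k$, and $f$ is a
nonnegative submodular function on $2^U$. Throughout, $\alpha=1-1/e$ if $f$ is
monotone and $\alpha=1/e$ otherwise. These are the factors of continuous greedy
\citep{CCPV2011} and of its measured variant \citep{Feldman2011}. SGS-Poisson
\citep{Kulik2026} reaches both by exchanging single elements at random times.

When values are learned from noisy rewards, the algorithm sees only a function
$\widehat f$ with
\begin{equation}
|\widehat f(S)-f(S)|\le\xi\qquad\text{for all }S\subseteq U.
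\label{eq:oracle}
\end{equation}
Such a \emph{$\xi$-controlled oracle} need not be submodular. The main theorem of
\citet[Theorem 5.14]{Aggarwal2026} says that SGS-Poisson tolerates it. The
algorithm there has three stages. It estimates $\OPT$, contracts the matroid until
the remaining marginals are small, and runs the Poisson process with sampled weights.

\paragraph{The resilience theorem.}
We prove that for every $\eps\in(0,1/2]$ this algorithm, with its original
parameters, returns an independent set $A_{\rm out}$ with
\begin{equation}
\E[f(A_{\rm out})]\ge(\alpha-\eps)\OPT-2k\xi,
\label{eq:main}
\end{equation}
and that every execution makes
\begin{equation}
O\!\left(nk\log\frac1\eps+\frac{nk^2\log n\log(1/\eps)}{\eps^2}
+\frac{nk\log^2(1/\eps)}{\eps^2}\right)
\label{eq:queries}
\end{equation}
queries (Theorem~\ref{thm:main}). This is Aggarwal's statement with the constant
$8$ lowered to $2$. We also prove that the third stage alone satisfies
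\eqref{eq:main}. Beyond elementary inequalities, we use only the basis-exchange
bijection and the forward equation of a finite Markov chain.

\paragraph{Sampling without preprocessing.}
The sum of the marginals over a base can be of order $k\,\OPT$. This range is too
large for Hoeffding's inequality at the intended sample size, and the first two
stages exist to shrink it. We do not need to shrink it. Since $f\ge0$, the negative
marginals at a feasible set have total magnitude at most $\OPT$. The sum of the
absolute marginals over any base therefore exceeds their signed sum by at most
$2\,\OPT$. Consequently, sampling overestimates the weight of the selected base, on
average, by only a small fraction of that weight plus a small fraction of $\OPT$
(Lemma~\ref{lem:sample}).

\paragraph{One drift inequality, used twice.}
The drift calculation for the Poisson process is valid for every submodular
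function, whether or not that function guides the swaps (Lemma~\ref{lem:drift}).
Applied to $f$, it measures progress. Applied to $f(\,\cdot\cup O)$ for an optimal
set $O$, it limits the damage from non-monotonicity. These two lemmas and one
integration give \eqref{eq:main} for the algorithm without preprocessing.

\paragraph{The original three-stage algorithm.}
For the original algorithm it remains only to check that the first two stages lose
little value. Section~\ref{sec:prep} does this. It keeps the potential idea of the
earlier proof, but replaces its two couplings by a one-step inequality for the
optimum of the contracted instance.

\section{Related Work}

Table~\ref{tab:compare} compares our argument with that of \citet{Aggarwal2026},
the only earlier proof of the theorem known to us.

\subsection{Poisson Processes and Sampled Marginals}

The Poisson approach is due to \citet{Ganz2026}, and \citet{Kulik2026} extended it
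to non-monotone objectives. Lemma~\ref{lem:drift} is their drift calculation
\citep[Lemma 3.5]{Kulik2026}, stated for an arbitrary submodular function. They
complete the analysis with a bound on inclusion probabilities and a lemma on
correlated random sets (their Lemmas 3.6 and 2.3). Our second use of the drift
inequality replaces both. Giving $\E f(S\cup O)$ a recursion of its own is a
familiar device in analyses of random greedy; see, for example, \citet{Chen2024}.

For monotone objectives, \citet{BV2014} estimate each marginal up to a relative
plus an additive error from $O(k\eps^{-2}\log n)$ samples. Lemma~\ref{lem:sample}
carries that idea over to signed marginals at the same sample size. An earlier
non-monotone adaptation \citep{SeguiGasco2017} has a larger worst-case query count.

Residual Random Greedy (RRG) and its factor $1/4$ come from \citet{BFNS2014}, and its
use as a preprocessing step from \citet{BFS2017}. The potential in
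Section~\ref{sec:prep} adapts that of \citet{Kulik2026} and \citet{Aggarwal2026},
and the amplification step follows the latter. The summation over exchanges in
Lemma~\ref{lem:step} is standard in local search \citep{Lee2010}.

\subsection{Inexact Oracles and Full-Bandit Learning}

\citet{Bhawalkar2025} analyze measured continuous greedy with an approximate
oracle. The reductions of \citet{Nie2023} and \citet{Fourati2024} turn resilient
offline algorithms into bandit algorithms, and \citet{Aggarwal2026} obtains
$T^{4/5}$ regret in this way. Later work reaches $T^{2/3}$ by learning the exchanges
online \citep{WanZhang2026,Quinn2026}. Our subject is the offline theorem, and we
claim no new regret rate.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs. Numbers in the middle column refer to
\citet{Aggarwal2026}.}
\label{tab:compare}
\small
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
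\toprule
Step & \citet{Aggarwal2026} & This paper\\
\midrule
Sampling
& Range bound from preprocessing, union bound over independent sets, and a failure
event (Lemmas 5.4--5.6, 5.10)
& One exponential moment per element, on any instance (Lemma~\ref{lem:sample})\\
\addlinespace
Poisson process
& Imported from \citet{Kulik2026} (Proposition 4.2)
& Proved from one inequality (Lemma~\ref{lem:drift})\\
\addlinespace
Preprocessing
& Must preserve value and shrink marginals; imports a coupling and a sampling lemma
(Lemmas 5.1--5.7, Theorem 5.8)
& Optional; if run, it need only preserve value (Section~\ref{sec:prep})\\
\bottomrule
\end{tabularx}
\end{table}

\section{Problem Setup}
\label{sec:setup}

The oracle $\widehat f$ is a fixed function satisfying \eqref{eq:oracle}. Only calls
to it are counted, and $\log n$ in a query bound stands for $\log\max\{2,n\}$.
We write $S+j=S\cup\{j\}$, $S-i=S\setminus\{i\}$, and $h(j\mid S)=h(S+j)-h(S)$.
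Thus $S-i=S$ for $i\notin S$, and $h(j\mid S)=0$ for $j\in S$. For weights $w_j$,
put $w(T)=\sum_{j\in T}w_j$. The notation $R\sim t\one_A$ means that $R\subseteq A$
keeps each element of $A$ independently with probability $t$.

\subsection{Submodularity and Exchanges}

A nonnegative submodular function $h$ satisfies, for all sets $S$ and $T$,
\begin{align}
\sum_{j\in T}h(j\mid S)&\ge h(S\cup T)-h(S)\ge-h(S),\label{eq:sum}\\
h(S\cup T)-h(S)&\le h(T)-h(S\cap T)\le h(T).\label{eq:subadd}
\end{align}
For \eqref{eq:sum}, add the elements of $T$ one at a time and use diminishing returns.

For any two bases $Z,B$ of a matroid there is an \emph{exchange bijection}
$\pi:Z\to B$: it is the identity on $Z\cap B$, and $B-\pi(j)+j$ is a base for every
$j\in Z$ (\citealp{Brualdi1969}; \citealp[Corollary 39.12a]{Schrijver2003}).

\subsection{Comparing Bases under a Controlled Oracle}

Suppose that $|\widehat w_j-u_j-c|\le\xi$ for all $j$, with $c$ independent of $j$.
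Let $Z$ be a base of maximum $\widehat w$-weight in a matroid of rank $r$. All bases
have $r$ elements, so $c$ cancels and
\begin{equation}
u(Z)\ge u(O)-2r\xi\qquad\text{for every base }O.
\label{eq:compare}
\end{equation}
As in \citet[Lemma 3.1]{Aggarwal2026}, this applies to
$\widehat w_j=\widehat f(j\mid S)$ and $u_j=f(j\mid S)$, with
$c=f(S)-\widehat f(S)$. It also applies to their averages over a common list of
sets $S$.

\section{Algorithms}
\label{sec:algorithms}

We describe the algorithm of \citet[Section 4]{Aggarwal2026} in full, together with
the version that omits preprocessing. If $k=0$, both return $\varnothing$. If $k=1$,
both query all independent sets, of which there are at most $n+1$, and return one
of largest $\widehat f$-value. Until Theorem~\ref{thm:main} we assume $k\ge2$. Set
\[
\rho=\frac{\eps}{100},\qquad
K=\left\lceil2ek\ln\frac1\rho\right\rceil,\qquad
N_0=\left\lceil\frac{25k\ln(2n)}{\eps^2}\right\rceil.
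\]

\subsection{Dummy Elements and Contractions}

Adjoin $k$ dummy elements that $f$ and $\widehat f$ ignore. Call a set independent
if it has at most $k$ elements and its non-dummy part is independent. From now on
$M=(U,\I)$ denotes this matroid, which has rank $k$, optimum $\OPT$, and at most $2n$
elements. Every independent set can be padded to a base with dummies. Dummies are
removed from the final output.

For $Q\in\I$, the contraction $M/Q$ has rank $k-|Q|$. Its loops lie in no base, so
we take its ground set to be $U_Q=\{j\notin Q:Q+j\in\I\}$. Define
\[
v(Q):=\max\{f(S):Q\subseteq S\in\I\}.
\]
By padding, $v(Q)=f(Q\cup O_Q)$ for some base $O_Q$ of $M/Q$.

\subsection{The Poisson Stage}

Algorithm~\ref{alg:sgs} is SGS-Poisson on $M/Q$, with sampled weights and a cap on
the number of events. The choices of $Z$, $B$ and $\pi$ follow fixed deterministic
rules. The set $A$ stays independent because $A-\pi(J)+J\subseteq B-\pi(J)+J$.

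\begin{algorithm}[ht]
\caption{$\textsc{SGS}(Q,N)$ \citep{Kulik2026,Aggarwal2026}}
\label{alg:sgs}
\begin{algorithmic}[1]
\Require Independent set $Q$, sample size $N$
\State $r\gets k-|Q|$, $A\gets\varnothing$
\For{each event time $t\in(\rho,1)$ of a Poisson process of rate $r/t$, in order}
  \State \textbf{if} this is the $K$th event \textbf{then return} $Q$ \label{line:cap}
  \State Draw $R_1,\ldots,R_N\sim t\one_A$ independently
  \State $\widehat w_j\gets\frac1N\sum_{\ell=1}^N\widehat f(j\mid Q\cup R_\ell)$ for all $j\in U_Q$
  \State $Z\gets$ a base of $M/Q$ of maximum $\widehat w$-weight
  \State Extend $A$ to a base $B$ of $M/Q$ and take an exchange bijection $\pi:Z\to B$
  \State Draw $J$ uniformly from $Z$
  \If{$J\notin A$}
    \State $A\gets A-\pi(J)+J$
  \Else
    \State $A\gets A-J$ with probability $t$ \Comment{spiteful drop}
  \EndIf
\EndFor
\State \Return $Q\cup A$
\end{algorithmic}
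\end{algorithm}

The \emph{direct implementation} is $\textsc{SGS}(\varnothing,N_0)$. It does not use $\xi$.

\subsection{The Preprocessed Implementation}

For $Q\in\I$, let $\widehat m(Q)$ be the maximum weight of a base of $M/Q$ under the
weights $\widehat f(j\mid Q)$. By padding, this is also the maximum weight of an
independent set of $M/Q$. A \emph{greedy step} adds to $Q$ a uniformly random element
of a base of weight $\widehat m(Q)$. The \emph{preprocessed implementation} has three
stages.
\begin{enumerate}
\item Run $\lceil14\ln(1/\rho)\rceil$ independent RRG trials. Each takes
$\lceil k/2\rceil$ greedy steps from $\varnothing$ and yields a set $G$. Put
$\widehat V=\max\{32k\xi,\ 8\max_G\widehat f(G)+16\xi\}$.
\item Start again from $Q=\varnothing$ and take greedy steps while
$\widehat m(Q)>20\widehat V$. Call the result $\bar S$. There are at most $k$ steps,
since $\widehat m$ vanishes on bases of $M$.
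\item Return $\textsc{SGS}(\bar S,N_s)$, where $\delta_s=\eps/250$ and
\[
N_s=\left\lceil\frac{25}{2\delta_s^2}
\left(k\ln(2en)+\ln\frac{10}{\delta_s}\right)\right\rceil\ge N_0.
\]
\end{enumerate}
This is the algorithm of \citet[Theorem 5.14]{Aggarwal2026}. The starting time
$\eps_0$ there equals $\rho$, and the event cap $N_{\max}$ evaluates to $K$.

\section{Robustness of the Two Implementations}
\label{sec:robust}

If $\OPT=0$, then \eqref{eq:main} is trivial. Otherwise, dividing $f$, $\widehat f$
and $\xi$ by $\OPT$ changes no decision of either algorithm. We therefore assume
$\OPT=1$. Thus $f\ge0$ on all sets and $f\le1$ on independent sets.

In Lemmas~\ref{lem:sample} and~\ref{lem:drift}, fix $N\ge N_0$ and $Q\in\I$ with
$r=k-|Q|\ge1$. Write $O=O_Q$ and $g(T)=f(Q\cup T)$ for $T\subseteq U_Q$. The function
$g$ is nonnegative and submodular. It is at most $1$ on the independent sets of
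$M/Q$, which include all singletons.

\subsection{Sampled Swaps on an Arbitrary Instance}

\begin{lemma}[Sampled base]
\label{lem:sample}
Fix a time $t$ and an independent set $A$ of $M/Q$. Let $Z$ be the base selected at
an event at time $t$ in state $A$, and let $R\sim t\one_A$ be independent of $Z$. Then
\[
\E\sum_{j\in Z}g(j\mid R)\ge\E[g(R\cup O)-g(R)]-\eta,
\qquad\eta:=\tfrac45\eps+2k\xi.
\]
\end{lemma}

\begin{proof}
Put $\lambda=\eps/5$ and $\Gamma=\E[g(R\cup O)-g(R)]$. For $j\in U_Q$ let
\[
X_j=g(j\mid R),\qquad w_j=\E X_j,\qquad \mu_j=\E|X_j|,\qquad
\bar w_j=\frac1N\sum_{\ell=1}^Ng(j\mid R_\ell).
\]
By \eqref{eq:subadd}, $X_j\le1$ and $\Gamma\le1$. By \eqref{eq:sum} with
$T=\{j:X_j<0\}$, the negative $X_j$ sum to at least $-g(R)\ge-1$. Hence $|X_j|\le1$ and
\begin{equation}
\mu(T)\le w(T)+2\qquad\text{for every }T\subseteq U_Q.
\label{eq:self}
\end{equation}

Since $e^x\le1+x+x^2$ for $|x|\le1$, and $X_j^2\le|X_j|$, we have
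$\E e^{\lambda X_j}\le e^{\lambda w_j+\lambda^2\mu_j}$. The samples $R_\ell$ are
independent, so $Y_j:=\bar w_j-w_j-\lambda\mu_j$ satisfies $\E e^{\lambda NY_j}\le1$.
Jensen's inequality gives
\[
\E\max_jY_j\le\frac1{\lambda N}\ln\sum_j\E e^{\lambda NY_j}
\le\frac{\ln(2n)}{\lambda N}\le\frac\lambda k.
\]
By \eqref{eq:compare} and \eqref{eq:self}, every outcome of the samples satisfies
\[
\bar w(O)-2k\xi\le\bar w(Z)\le(1+\lambda)w(Z)+2\lambda+r\max_jY_j.
\]
Take expectations. Since $\E\bar w(O)=w(O)\ge\Gamma$ by \eqref{eq:sum}, we obtain
\[
(1+\lambda)\bigl(\E w(Z)-\Gamma\bigr)\ge-\lambda\Gamma-3\lambda-2k\xi\ge-\eta.
\]
Thus $\E w(Z)\ge\Gamma-\eta$. This is the claim, because $R$ is independent of $Z$.
\end{proof}

\subsection{Drift of the Poisson Process}

Let $A_t$, $t\in[\rho,1]$, be the state of Algorithm~\ref{alg:sgs} when the cap in
Line~\ref{line:cap} is removed. The transition probabilities at an event are
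polynomials in $t$, because $t$ enters only through the law of the samples and the
drop probability. So $A_t$ is a finite Markov chain with continuous jump rates.
Kolmogorov's forward equation states that, for $\phi(t,A)$ continuously
differentiable in $t$, the function $\E\phi(t,A_t)$ is continuously differentiable and
\begin{equation}
\frac d{dt}\E\phi(t,A_t)
=\E\Bigl[\partial_t\phi(t,A_t)+\frac rt\bigl(\phi(t,A_t')-\phi(t,A_t)\bigr)\Bigr].
\label{eq:forward}
\end{equation}
Here $A_t'$ results from applying one event at time $t$ to $A_t$, with fresh
randomness. Let $Z_t$ be the base selected in that event. Given $A_t$, draw
$R(t)\sim t\one_{A_t}$ independently of $Z_t$.

\begin{lemma}[Drift]
\label{lem:drift}
For every submodular function $h$ on the subsets of $U_Q$,
\[
\frac d{dt}\E h(R(t))\ge\E\sum_{j\in Z_t}h(j\mid R(t)).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:forward} to $\phi(t,A)=\E h(R)$, where $R\sim t\one_A$. Condition on
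$A_t=A$ and on the base $Z$ and bijection $\pi$ of the event. Put $u_j=\E h(j\mid R)$.
Put $d_i=\E h(i\mid R-i)$ for $i\in A$, and $d_i=0$ for $i\notin A$. As $\E h(R)$ is
affine in each inclusion probability,
\[
\partial_t\phi(t,A)=d(A),\qquad\phi(t,A-i)=\phi(t,A)-td_i.
\]
We claim that, given $J=j$, the event changes $\phi$ by at least $t(u_j-d_{\pi(j)})$
in expectation.

If $j\notin A$, removing $\pi(j)$ changes $\phi$ by $-td_{\pi(j)}$. Inserting $j$ then
changes it by $t\,\E h(j\mid R-\pi(j))$, which is at least $tu_j$ by submodularity.
If $j\in A$, then $\pi(j)=j$ and $u_j=(1-t)d_j$. The drop has probability $t$, so the
expected change is $-t^2d_j=t(u_j-d_j)$. This proves the claim.

Now $J$ is uniform on the $r$ elements of $Z$, and $\pi$ maps $Z$ bijectively onto a
superset of $A$. The bracket in \eqref{eq:forward} therefore has conditional
expectation at least $d(A)+u(Z)-d(A)=u(Z)$.
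\end{proof}

\begin{proposition}[The Poisson stage]
\label{prop:stage}
For every $Q\in\I$ and $N\ge N_0$, the output $S$ of $\textsc{SGS}(Q,N)$ satisfies
\[
\E f(S)\ge\alpha\,v(Q)+e^{-1}f(Q)-2\rho-\eta.
\]
\end{proposition}

\begin{proof}
If $Q$ is a base, then $S=Q$ and $v(Q)=f(Q)$, and the claim follows from
$\alpha+e^{-1}\le1$. Otherwise let $a(t)=\E g(R(t))$ and $b(t)=\E g(R(t)\cup O)$, so
that $a(\rho)=f(Q)$ and $b(\rho)=v(Q)$. Then
\[
a'\ge b-a-\eta\qquad\text{and}\qquad b'\ge-b.
\]
The first inequality is Lemma~\ref{lem:drift} for $h=g$, followed by
Lemma~\ref{lem:sample}. The second is Lemma~\ref{lem:drift} for
$h=g(\,\cdot\cup O)$, followed by \eqref{eq:sum}.

Hence $b(t)\ge\beta(t)v(Q)$ with $\beta(t)=e^{-t}$. For monotone $f$ we may take
$\beta(t)=1$ instead. In both cases $\int_0^1e^{t-1}\beta(t)\,dt=\alpha$, and the
integrand is at most $1$. Integrating $(e^{t-1}a)'\ge e^{t-1}b-\eta$ over $[\rho,1]$ gives
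\[
\E f(Q\cup A_1)=a(1)\ge e^{-1}f(Q)+\alpha\,v(Q)-\rho-\eta.
\]
The number of events is Poisson with mean $\Lambda=r\ln(1/\rho)\le K/(2e)$. It reaches
$K$ with probability at most $\Lambda^K/K!\le(e\Lambda/K)^K\le2^{-K}\le\rho$. Outputs
have value in $[0,1]$, so restoring the cap costs at most $\rho$.
\end{proof}

Taking $Q=\varnothing$ already proves \eqref{eq:main} for the direct implementation.

\subsection{Preprocessing Preserves Value}
\label{sec:prep}

This subsection is needed only for the preprocessed implementation.

\begin{lemma}[One greedy step]
\label{lem:step}
Let $Q\in\I$ with $r=k-|Q|\ge1$, and let $Q'$ result from one greedy step. Then
\begin{align}
\E f(Q')&\ge f(Q)+\frac1r\max\{\widehat m(Q),\,v(Q)-f(Q)\}-2\xi,\label{eq:gain}\\
\E v(Q')&\ge\Bigl(1-\frac2r\Bigr)v(Q).\label{eq:loss}
\end{align}
\end{lemma}

\begin{proof}
Let $Z$ be the base used in the step, $O=O_Q$, and $B=Q\cup O$, so $f(B)=v(Q)$.
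The sum $\sum_{j\in Z}f(j\mid Q)$ is at least $\widehat m(Q)-2r\xi$ by
\eqref{eq:oracle}. It is also at least $f(B)-f(Q)-2r\xi$ by \eqref{eq:compare} and
\eqref{eq:sum}. Dividing by $r$ gives \eqref{eq:gain}.

Let $\pi:Z\to O$ be an exchange bijection in $M/Q$. For $j\in Z\cap O$ we have
$v(Q+j)\ge f(B)$. For $j\in Z\setminus O$, submodularity gives
\[
v(Q+j)\ge f(B-\pi(j)+j)\ge f(B)+f(j\mid B)+\bigl[f(B-\pi(j))-f(B)\bigr].
\]
Summed over $j\in Z\setminus O$, each of the last two terms contributes at least
$-f(B)$. This is \eqref{eq:sum}, applied to $f$ at $B$ and to the nonnegative
submodular function $T\mapsto f(B\setminus T)$ at $\varnothing$. Hence
$\sum_{j\in Z}v(Q+j)\ge(r-2)f(B)$, which is \eqref{eq:loss}.
\end{proof}

\begin{lemma}[Value after preprocessing]
\label{lem:prep}
$\E\bigl[v(\bar S)+\frac12f(\bar S)\bigr]\ge1-\rho$.
\end{lemma}

\begin{proof}
\emph{Stage 1.} Let $x_i$ and $y_i$ be the expectations of $f$ and $v$ after $i$ steps
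of one trial, so $x_0\ge0$ and $y_0=1$. For $i<\lceil k/2\rceil$ we have $r=k-i\ge2$,
and Lemma~\ref{lem:step} gives $y_{i+1}\ge(1-2/r)y_i$ and
$x_{i+1}\ge(1-1/r)x_i+y_i/r-2\xi$. By induction,
\[
y_i\ge\frac{(k-i)(k-i-1)}{k(k-1)},\qquad
x_i\ge\frac{i(k-i)}{k(k-1)}-2i\xi
\qquad(0\le i\le\lceil k/2\rceil).
\]
At $i=\lceil k/2\rceil$ this yields $\E f(G)\ge\frac14-2k\xi$. Since $0\le f(G)\le1$,
the event $f(G)\ge\frac18-2k\xi$ has probability at least $\frac18$. It occurs in some
trial with probability at least $1-(7/8)^{14\ln(1/\rho)}\ge1-\rho$. In that case the
bounds $\widehat V\ge8f(G)$ and $\widehat V\ge32k\xi$ give
\begin{equation}
20\widehat V\ge4(1-16k\xi)+16\cdot32k\xi\ge4+2k\xi.
\label{eq:threshold}
\end{equation}

\emph{Stage 2.} Fix an outcome of Stage 1 satisfying \eqref{eq:threshold}. Every step
of Stage 2 starts with $\widehat m(Q)>4+2k\xi$. Conditionally on the past, it raises
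$f$ by at least $4/r$ and lowers $v$ by at most $2/r$ in expectation, by
Lemma~\ref{lem:step}. So $v+\frac12f$ has nonnegative drift during the at most $k$
steps, and its final expectation is at least $v(\varnothing)=1$. For the other
outcomes of Stage 1, use $v+\frac12f\ge0$.
\end{proof}

\subsection{Completing the Proof: The Resilience Theorem}

\begin{theorem}[Resilience of SGS-Poisson]
\label{thm:main}
Let $f$ be a nonnegative submodular function on the ground set of a matroid with $n$
elements and rank $k$. Let $\eps\in(0,1/2]$ and $\xi\ge0$, and let $\widehat f$ be a
$\xi$-controlled oracle. Both the preprocessed and the direct implementation return an
independent set $A_{\rm out}$ with
\[
\E[f(A_{\rm out})]\ge
\begin{cases}
(1/e-\eps)\OPT-2k\xi&\text{for every }f,\\[1mm]
(1-1/e-\eps)\OPT-2k\xi&\text{for monotone }f.
\end{cases}
\]
In every execution, the number of queries is bounded by \eqref{eq:queries} for the
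preprocessed implementation, and by $O(nk^2\eps^{-2}\log n\log(1/\eps))$ for the
direct one.
\end{theorem}

\begin{proof}
For $k=0$ the output is optimal and no query is made. For $k=1$, enumeration loses at
most $2\xi$ and makes at most $n+1$ queries. Let $k\ge2$.

\emph{Approximation.} Normalize $\OPT=1$ as above. Let $Q$ be the set passed to
Algorithm~\ref{alg:sgs}. We have $\E[v(Q)+\frac12f(Q)]\ge1-\rho$, trivially for
$Q=\varnothing$ and by Lemma~\ref{lem:prep} for $Q=\bar S$. Apply
Proposition~\ref{prop:stage} conditionally on $Q$. Since $e^{-1}\ge\alpha/2$,
\[
\E f(A_{\rm out})\ge\alpha(1-\rho)-2\rho-\eta
\ge\alpha-\tfrac3{100}\eps-\tfrac45\eps-2k\xi\ge\alpha-\eps-2k\xi.
\]

\emph{Complexity.} Algorithm~\ref{alg:sgs} processes fewer than $K=O(k\log(1/\eps))$
events, each with at most $(2n+1)N$ queries. The sample sizes are
$N_0=O(k\eps^{-2}\log n)$ and $N_s=O(\eps^{-2}(k\log n+\log(1/\eps)))$. Stages 1 and 2
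take $O(k\log(1/\eps))$ greedy steps of $O(n)$ queries each, and one further query per
trial. Adding these costs gives both bounds.
\end{proof}

\begin{remark}[Use in bandit learning]
Every queried set is an independent set plus at most one element, as the online
application in \citet[Section 6]{Aggarwal2026} requires. That section extends the
reduction of \citet{Fourati2024} in several ways, two of which accommodate a supplied
radius $\xi$ and a factor $\log^2(1/\eps)$ in the query bound. The direct
implementation needs neither of these two extensions.
\end{remark}

\section{Conclusion}

The resilience of SGS-Poisson follows from two facts: the empirical best base is
nearly as good in expectation as an optimal solution, and the process obeys the same
drift inequality for every submodular function. In the Poisson stage, the oracle error
enters only through the comparison \eqref{eq:compare}. Estimating the optimum and
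contracting the matroid preserve the guarantee, but at this query budget they are
not needed to obtain it.

\end{document}
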